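# Near-Optimal Mixing and Generalization for Littlestone Classes via the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Markov data usually depend on the mixing time or the number of states. Both can be infinite for a chain with a large spectral gap $\gamma$. We show that the Littlestone dimension $L$ of the hypothesis class can replace them. From a typical starting state, the chain looks stationary to the whole class after $\tilde O(L/\gamma)$ steps. This is optimal up to logarithmic factors, even for classes of VC dimension two. It follows that empirical risk minimization on one trajectory reaches excess risk $\varepsilon$ from $\tilde O\big(d/(\gamma\varepsilon^2)+L^2/(\gamma\varepsilon)\big)$ samples, where $d$ is the VC dimension. The state space is general and the chain need not be reversible. The proof repeatedly rounds the posterior of a hypothesis and charges the lost information to the jumps of a single martingale.

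## 1 Introduction

Training data often come from one run of a Markov chain, while the learned model is evaluated under the stationary distribution. The standard analysis couples distant observations with independent ones (Yu, 1994). This requires mixing in total variation, which a spectral gap does not provide at any dimension-free speed. A walk on a bounded-degree expander with $N$ vertices has constant gap but needs about $\log N$ steps. A Gaussian autoregression with infinitely many independent coordinates has a gap and never mixes in total variation.

A learner, however, only needs the chain to look stationary to its hypothesis class $\mathcal C$. With gap $\gamma$, one fixed hypothesis needs about $1/\gamma$ steps, and a union bound gives $\log|\mathcal C|/\gamma$ steps for a finite class. For independent data, the VC dimension replaces $\log|\mathcal C|$, and in online learning the Littlestone dimension does. We ask whether such a replacement is possible under a spectral gap, at essentially no quantitative loss.

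We prove that it is possible with the Littlestone dimension $L$. In the worst case, the number of steps needed is $\tilde\Theta(L/\gamma)$, and no function of the VC dimension and $\gamma$ bounds it (Theorems 1 and 2). The saving over $\log|\mathcal C|$ can be arbitrarily large. For example, zero sets of polynomials in $m$ given monomials have $L\le m$ over every field.

We then bound the uniform deviation along a trajectory of length $n$ (Theorem 3). Its leading term is the rate for $\gamma n$ independent samples, and the remainder is $\tilde O(L^2/(\gamma n))$. We do not know whether $L^2$ can be lowered to $L$ in this remainder.

**Notations.** Throughout, $(X_t)_{t\ge0}$ is a stationary Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ and marginal $\mu$. We write $\mu f=\int f\,d\mu$ and $\mu_nf=\frac1n\sum_{t=1}^nf(X_t)$. The chain has *gap* $\gamma\in(0,1]$ if

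$$\|P\varphi\|_{L^2(\mu)}\le(1-\gamma)\|\varphi\|_{L^2(\mu)}\qquad\text{whenever }\mu\varphi=0 .$$

The class $\mathcal C$ consists of measurable functions $\mathcal X\to\{0,1\}$. It is assumed countable to avoid measurability issues. A *decision tree* queries a function at adaptively chosen points. The Littlestone dimension $\operatorname{Ldim}(\mathcal C)$ is the largest depth of a complete decision tree whose leaves are all reached by members of $\mathcal C$. Integers $1\le d\le L$ bound the VC and Littlestone dimensions of $\mathcal C$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides polylogarithmic factors.

## 2 Related Work

**Learning from Dependent Data.** Uniform laws transfer from independent to $\beta$-mixing sequences (Nobel and Dembo, 1993; Yu, 1994). Maurer (2023) obtains an additive dependence on the mixing time under $\varphi$-mixing. Adams and Nobel (2010) prove uniform convergence for VC classes under every stationary ergodic process, without a rate. Under $\alpha$-mixing, Steinwart and Christmann (2009) obtain rates from sup-norm covering numbers. For binary functions, these numbers equal $|\mathcal C|$.

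**Spectral Gaps.** A gap gives concentration for each fixed function (Gillman, 1998; Paulin, 2015). Gamarnik (2003) derives PAC bounds that depend on the gap and the state space. Rabinovich et al. (2020) study mixing times for individual functions. The coefficient we study is, for threshold functions, that of Dedecker and Prieur (2005).

The closest works are those of Kuznetsov and Mohri (2015) and Abélès et al. (2025). They combine online learning with a class-dependent measure of dependence, which enters their bounds as an assumption or an additional term. Our result (i) derives the decay of such a measure from the gap alone, and (ii) determines the time this takes up to logarithms.

**Littlestone Classes.** We use the experts of Ben-David et al. (2009), which are built on Littlestone (1988), and the sequential symmetrization of Rakhlin et al. (2015). Splitting a class into nearly unanimous parts comes from stable regularity (Malliaris and Shelah, 2014). Short lists of representative hypotheses are central to private learning (Bun et al., 2020; Ghazi et al., 2021; Lyu, 2025). Lyu's construction has about $L$ stages, each with lists of size $2^{\tilde O(L^2)}$. To reach a near-linear bound, we need one information budget of $\tilde O(L)$ for all stages together.

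## 3 A Spectral Gap Mixes Littlestone Classes in Near-Linear Time

We first state the upper and lower bounds, and then give the construction behind the upper bound.

### 3.1 The Littlestone Dimension Replaces the Number of States

**Definition 1.** The mixing coefficient of the chain relative to $\mathcal C$ is

$$\beta_{\mathcal C}(k)=\mathbb E\sup_{f\in\mathcal C}\big|P^kf(X_0)-\mu f\big| .$$

The supremum is inside the expectation. Hence $\beta_{\mathcal C}(k)$ bounds the bias of testing any hypothesis chosen from the past on an observation made $k$ steps later. Taking the supremum over all measurable sets gives the usual $\beta$-mixing coefficient.

**Theorem 1.** *If the chain has gap $\gamma$ and $\operatorname{Ldim}(\mathcal C)\le L$, then for $0<\varepsilon\le1/2$,*

$$\beta_{\mathcal C}(k)\le\varepsilon\qquad\text{for all }k\ge\frac{CL}{\gamma}\log^4\frac{2L}{\varepsilon}.$$

**Theorem 2.** *For every sufficiently large $L$ and every $\gamma\le1/2$, there are a finite reversible chain with gap $\gamma$ and a class of VC dimension at most $2$ and Littlestone dimension at most $L$ such that, for all $1\le k,n\le cL/\gamma$,*

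$$\beta_{\mathcal C}(k)\ge\tfrac12,\qquad \mathbb P\Big(\sup_{f\in\mathcal C}|\mu_nf-\mu f|\ge\tfrac34\Big)\ge\tfrac34 .$$

**Remark 1.** No inequality of the form $\beta_{\mathcal C}(k)\le F(L)(1-\gamma)^k$ holds. In the projective plane over $\mathbb F_q$, let the chain move from $x$ to a uniform point of the line $x^\perp$. Then $1-\gamma\le q^{-1/2}$. The class of lines has $L=2$, yet $\beta_{\mathcal C}(1)\ge1-1/q$. A proof of Theorem 1 must therefore use the intermediate states of the chain.

**Remark 2.** Suppose each member of $\mathcal C$ lies between two members of a class of Littlestone dimension $L$ whose $\mu$-means differ by at most $\tau$. Then Theorem 1 gives $\beta_{\mathcal C}(k)\le\varepsilon+\tau$. This includes classes with finite bracketing numbers, such as thresholds. In particular, finite Littlestone dimension is not necessary for an individual class.

The proofs are in Appendix A.

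### 3.2 Iterated Rounding Decouples a Hypothesis from the Chain

Let $\mathcal C$ be finite, and let $f\in\mathcal C$ be chosen as a function of $X_0$. The posterior of $f$ given a later state may have arbitrarily large entropy. The following lemma replaces such a distribution by one on a short list.

**Lemma 1 (rounding).** *Let $\mathcal H$ be finite with $\operatorname{Ldim}(\mathcal H)\le L$, and let $0<\eta<1/4$. Put $N=\lceil C(L/\eta)\log(L/\eta)\rceil$ and $K=(N+1)^L$. For every random $g\in\mathcal H$ there is a map $\Phi$ from $\mathcal H$ to binary functions such that:*

1. *$\|\mathbb E[g\mid\Phi(g)]-\Phi(g)\|_\infty\le\eta$ almost surely.*
2. *$\Phi$ has at most $K$ values, and they reach distinct leaves of a decision tree of depth at most $N$.*

Fix $0<\delta\le1/32$ and a large absolute constant $C_0$. Set

$$T=\Big\lceil C_0L\log^3\frac L\delta\Big\rceil,\quad \eta=\frac{\delta}{T(L+1)},\quad B=\frac{T^2}{\delta^2},\quad \lambda=\frac{\delta}{TB},\quad \kappa=\Big\lceil\frac{\log(1/\lambda)}{\gamma}\Big\rceil. \tag{1}$$

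The chain $W_t=X_{t\kappa}$ has kernel $Q=P^\kappa$, whose norm on mean-zero functions is at most $\lambda$. The following procedure is used only in the analysis.

> **Algorithm 1: Iterated Rounding.**
>
> **Input:** $g_0=f$ and the states $W_1,\dots,W_T$.
>
> For $t=0,\dots,T-1$:
>
> 1. Let $\Phi$ be the map of Lemma 1 for the conditional law of $g_t$ given $W_{t+1}$.
> 2. Set $g_{t+1}=\Phi(g_t)$.

The pairs $Z_t=(W_t,g_t)$ form a Markov chain. Define

$$q_t(g\mid w)=\mathbb P(g_t=g\mid W_t=w),\qquad \bar q_t(g)=\mathbb P(g_t=g),$$

$$R_t=\{q_t(g_t\mid W_t)\le B\,\bar q_t(g_t)\}.$$

On $R_t$, the dependence between $g_t$ and the state is small enough for one further step of $Q$ to remove it.

**Proposition 1.** *Algorithm 1 is well defined, and for all $t\le T$,*

$$\|\mathbb E[f\mid Z_t]-g_t\|_\infty\le t\eta. \tag{2}$$

*With probability at least $1-6\delta$, at least one of $R_0,\dots,R_{T-1}$ occurs.*

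The proof, in Appendix A.2, rests on three observations.

1. While $R_t$ fails, the gap forces $g_t$ to distinguish the true predecessor of $W_{t+1}$ from a resampled one. Each step thus adds a constant amount of information.
2. The final list holds only $\log K=\tilde O(L)$ units of information, so rounding must discard the rest.
3. In reverse time, the discarded information can be recovered by few queries. Every mispredicted answer makes the posterior mean of $f$ jump, and only $\tilde O(L)$ jumps occur in the entire run.

## 4 One Trajectory Generalizes at the Independent Rate

Empirical risk minimization chooses its hypothesis after seeing the whole trajectory. Theorem 1 extends to such choices at the cost of another factor $\tilde O(L)$, which appears only in the lower-order term. The proof is in Appendix B.

**Theorem 3.** *If the chain has gap $\gamma$, then for $n\ge2$ and $0<\theta\le1/2$, with probability at least $1-\theta$,*

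$$\sup_{f\in\mathcal C}|\mu_nf-\mu f|\le C\sqrt{\frac{d+\log(1/\theta)}{\gamma n}}+\frac{CL^2\log^7(n/\theta)}{\gamma n}.$$

Suppose that each labeled example is a fixed function of the current state. The zero-one losses of a classifier class, viewed as functions of the state, have no larger VC or Littlestone dimension. Theorem 3 therefore gives the following.

**Corollary 1.** *With probability at least $1-\theta$, every empirical risk minimizer has stationary excess risk at most $\varepsilon$ after*

$$n=O\Big(\frac{d+\log(1/\theta)}{\gamma\varepsilon^2}\Big)+\tilde O\Big(\frac{L^2}{\gamma\varepsilon}\Big)$$

*consecutive examples.*

**Remark 3.** The first term is optimal by the classical lower bound for independent data. Indeed, the chain that redraws its state from $\mu$ with probability $\gamma$, and otherwise stays put, supplies only about $\gamma n$ independent examples. Theorem 2 shows that Theorem 3 also needs a term growing at least linearly in $L$.

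## 5 Conclusion

Under a spectral gap $\gamma$, the worst-case mixing time relative to a class of Littlestone dimension $L$ is $\tilde\Theta(L/\gamma)$, whatever the state space. This gives polynomial sample complexity for learning from one trajectory, with an optimal leading term. For uniform convergence at constant accuracy, our bounds leave the sample size between $\Omega(L/\gamma)$ and $\tilde O(L^2/\gamma)$.

## Appendix A. Proofs for Section 3

By monotone convergence, it suffices to prove the upper bounds for finite $\mathcal C$. All hypotheses below are constant on the finitely many atoms generated by $\mathcal C$. We choose queries, trees and maximizers from finite sets by fixed rules, so all choices are measurable.

### A.1 Tools for Littlestone Classes

An *expert* is a rule that outputs a bit in round $i$ as a function of the points $x_1,\dots,x_i$.

**Lemma 2 (Ben-David et al., 2009).** *If $\operatorname{Ldim}(\mathcal H)\le L$, then for each $m$ there is a set of at most $(m+1)^L$ experts with the following property. For every $h\in\mathcal H$ and every $x_1,\dots,x_m$, one of the experts outputs $h(x_1),\dots,h(x_m)$.*

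Each expert follows a single path in a decision tree. Hence $\mathcal H$ reaches at most $(m+1)^L$ leaves of any tree of depth at most $m$.

**Proof of Lemma 1.** Grow a tree as follows. At a node of depth less than $N$, query a point at which both values of $g$ have conditional probability greater than $\eta/2$, if such a point exists. Call a leaf *pure* if it has no such point.

There are at most $K$ leaves. An impure leaf has depth $N$, so its probability is at most $e^{-\eta N/2}$. By the choice of $N$, the impure leaves have total probability at most $Ke^{-\eta N/2}\le\eta/(4K)$. In particular, the heaviest pure leaf has probability at least $1/(2K)$.

On a pure leaf, let $\Phi$ be the pointwise majority of the conditional law of $g$. This function is within $\eta/2$ of the conditional mean. It gives the answers that define the leaf, so it reaches that leaf. On all impure leaves, let $\Phi$ take its value from the heaviest pure leaf. This changes the corresponding conditional mean by at most $\eta/2$. ∎

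The next lemma is a form of sequential symmetrization (Rakhlin et al., 2015).

**Lemma 3.** *Let $\mathcal H$ be finite with $\operatorname{Ldim}(\mathcal H)\le L$. Let $(x_j,s_j)\in\mathcal X\times\{\pm1\}$, $j\le m$, be adapted to $(\mathcal G_j)$. Using fresh randomness, draw a ghost $(x_j',s_j')$ from the law of $(x_j,s_j)$ given $\mathcal G_{j-1}$. Put $\xi_j(h)=s_jh(x_j)-s_j'h(x_j')$. Then:*

1. *$\mathbb E\max_{h\in\mathcal H}\sum_j\xi_j(h)\le\sqrt{8mL\log(2m+1)}$.*
2. *For an integer $u\ge1$, the probability that some $h\in\mathcal H$ has all $\xi_j(h)\ge0$, with at least $u$ of them positive, is at most $(2m+1)^L2^{-u}$.*

**Proof.** In round $j$, order the real pair and the ghost by a fresh fair coin. Show their two points, in that order, to the experts of Lemma 2 with horizon $2m$.

Given $\mathcal G_{j-1}$ and the earlier ghosts and coins, the two pairs are i.i.d. So the new coin remains fair after the ordered pairs are revealed. For an expert $e$, define $\xi_j^e$ by using its outputs in place of the values of $h$. Conditionally, $|\xi^e_j|\le2$ is determined and its sign is fair. Every $h$ agrees with some expert.

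Each sum $\sum_j\xi_j^e$ is sub-Gaussian with variance proxy $4m$, which gives the first claim. The probability that a given expert has $u$ nonzero terms and that the first $u$ are positive is at most $2^{-u}$. A union bound gives the second claim. ∎

We now pass from this bound to a bound on martingale increments, as in the duality between martingale type and cotype (Pisier, 1975).

**Lemma 4 (few jumps).** *Let $f\in\mathcal C$ be random, let $(\mathcal G_i)_{i=0}^I$ be a filtration, and put $M_i=\mathbb E[f\mid\mathcal G_i]$. Let $J$ count the indices with $\|M_i-M_{i-1}\|_\infty\ge1/3$. With $m=\lceil CL\log(2L)\rceil$, we have $\mathbb P(J\ge\ell m)\le2^{-\ell}$ for every integer $\ell\ge1$.*

**Proof.** Let $\sigma_0=0$. Let $\sigma_j$ be the first $i>\sigma_{j-1}$ with $\|M_i-M_{\sigma_{j-1}}\|_\infty\ge1/6$, or $\infty$ if there is none. Set $M_\infty=M_I$ and $\mathcal G_\infty=\mathcal G_I$. By the triangle inequality, every index counted by $J$ is one of the $\sigma_j$.

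Put $D_j=M_{\sigma_j}-M_{\sigma_{j-1}}$, and choose $(x_j,s_j)$ with $s_jD_j(x_j)=\|D_j\|_\infty$. Draw ghosts as in Lemma 3 for the filtration $(\mathcal G_{\sigma_j})$. The $j$-th ghost is independent of $f$ given $\mathcal G_{\sigma_{j-1}}$. Therefore

$$\mathbb E\,s_jf(x_j)=\mathbb E\,s_jM_{\sigma_j}(x_j),\qquad \mathbb E\,s_j'f(x_j')=\mathbb E\,s_jM_{\sigma_{j-1}}(x_j).$$

Subtracting and summing gives

$$\frac m6\,\mathbb P(\sigma_m<\infty)\le\mathbb E\sum_{j\le m}\|D_j\|_\infty=\mathbb E\sum_{j\le m}\xi_j(f)\le\sqrt{8mL\log(2m+1)}\le\frac m{12}.$$

Thus $\mathbb P(\sigma_m<\infty)\le1/2$. The same argument applies conditionally on $\{\sigma_{\ell m}<\infty\}$, with the filtration restarted at $\sigma_{\ell m}$. Induction on $\ell$ finishes the proof. ∎

### A.2 Proof of Proposition 1

**Step 1: the algorithm is well defined.** Let $\mathcal H$ consist of the binary functions at sup-distance less than $1/(L+1)$ from the convex hull of $\mathcal C$. By a union bound, each $h\in\mathcal H$ agrees with some member of $\mathcal C$ on any given $L+1$ points. If $\mathcal H$ reached every leaf of a complete tree of depth $L+1$, then so would $\mathcal C$. Hence $\operatorname{Ldim}(\mathcal H)\le L$.

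Inequality (2) is trivial for $t=0$. If it holds at time $t$, then $g_t\in\mathcal H$, because $T\eta<1/(L+1)$. So Lemma 1 applies. The pair $Z_{t+1}$ is a function of $(Z_t,W_{t+1})$, and $W_{t+1}$ is independent of $f$ given $Z_t$. Thus

$$\mathbb E[f\mid Z_{t+1}]=\mathbb E\big[\mathbb E[f\mid Z_t]\mid Z_{t+1}\big].$$

This is within $t\eta$ of $\mathbb E[g_t\mid Z_{t+1}]$, which is within $\eta$ of $g_{t+1}$. This proves (2).

**Step 2: the gap separates two predecessors.** For $t<T$, use fresh randomness to draw $W_t'$ from the law of $W_t$ given $W_{t+1}$. Let $A_t$ be the pair $(W_t,W_t')$ in uniformly random order. This two-candidate device is that of Steinke and Zakynthinou (2020).

Given $(W_{t+1},A_t)$, either entry of $A_t$ is equally likely to be the real one. Given $(W_t,W_t',W_{t+1})$, the hypothesis $g_t$ has law $q_t(\cdot\mid W_t)$. So the law of $g_t$ given $(W_{t+1},A_t)$ is

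$$r_t(g)=\tfrac12\big(q_t(g\mid W_t)+q_t(g\mid W_t')\big).$$

Put $\varphi_g(w)=\sqrt{q_t(g\mid w)}$ and $\psi_g=\varphi_g\mathbf 1\{\varphi_g^2>B\bar q_t(g)\}$. Then

$$\|\psi_g\|_2^2\le\|\varphi_g\|_2^2=\bar q_t(g),\qquad \mu\varphi_g\le\sqrt{\bar q_t(g)},\qquad \mu\psi_g\le\sqrt{\bar q_t(g)/B}.$$

The reversed kernel is the adjoint $Q^*$, which also has norm at most $\lambda$ on mean-zero functions. Consequently,

$$\begin{aligned}\mathbb P\big(R_t^c,\ q_t(g_t\mid W_t')\ge\tfrac12q_t(g_t\mid W_t)\big)&\le\sqrt2\sum_g\mathbb E\,\psi_g(W_t)\varphi_g(W_t')\\&=\sqrt2\sum_g\langle Q^*\psi_g,Q^*\varphi_g\rangle_\mu\\&\le\sqrt2\,(B^{-1/2}+\lambda^2)\le3\delta/T.\end{aligned}$$

Take a union bound over $t$. Outside an event of probability $3\delta$, if no $R_t$ with $t<T$ occurs, then

$$\Gamma:=\prod_{t<T}\frac{q_t(g_t\mid W_t)}{r_t(g_t)}\ge\Big(\frac43\Big)^T. \tag{3}$$

**Step 3: few answers are mispredicted in reverse time.** Let $\mathcal F_t=\sigma(Z_t,A_t,Z_{t+1},\dots,A_{T-1},Z_T)$. Given $Z_t$, the variables $(Z_u,A_u)_{u<t}$ are independent of $\mathcal F_t$. So (2) gives

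$$\|\mathbb E[f\mid\mathcal F_t]-g_t\|_\infty\le T\eta\le1/12. \tag{4}$$

By Lemma 1, the support of $q_t(\cdot\mid w)$ is separated by a tree of depth at most $N$. For $t=0$ the support is a single function. Run on $g_t$ the trees of both entries of $A_t$. At most two members of the support of $r_t$ remain, and one more query separates them. After padding, $g_t$ is identified by exactly $N'=2N+1$ adaptive queries, with a tree that depends only on $A_t$.

Build an increasing filtration starting from $\mathcal F_T$. For $t=T-1,\dots,0$, reveal $A_t$, then these $N'$ answers one at a time, and then the rest of $\mathcal F_t$. Before each answer, predict its conditionally more likely value. By the conditional independence above, the prediction depends only on $Z_{t+1}$, $A_t$ and the earlier answers of stage $t$. Let $m_t$ be the number of wrong predictions at that stage.

A wrong prediction at a point $x$ changes the conditional mean of $g_t(x)$ by at least $1/2$. The $\sigma$-fields before and after this answer are contained in $\mathcal F_t$. By (4), the conditional mean of $f(x)$ changes by at least $1/2-2/12=1/3$. Lemma 4 now shows that, with probability at least $1-\delta$,

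$$\sum_{t<T}m_t\le CL\log(2L)\log(1/\delta). \tag{5}$$

**Step 4: the wrong predictions bound $\Gamma$.** Put $p=1/(2N'T)$ and

$$v_t=p^{m_t}(1-p)^{N'-m_t},\qquad Y_t=v_t\,\frac{q_{t+1}(g_{t+1}\mid W_{t+1})}{r_t(g_t)}.$$

For fixed $Z_{t+1}$ and $A_t$, regard $v_t$ as a function $v_t(g)$ of the value of $g_t$. It is the probability of obtaining the answers of $g$ when each prediction is flipped independently with probability $p$. Distinct members of the support of $r_t$ have distinct answer strings. Hence $v_t(g)$ sums to at most one over that support.

Condition on $Z_{t+1}=(w,h)$, and let $\Phi$ be the rounding map used at $w$. The conditional law of $(A_t,g_t)$ is

$$\mathbb P(A_t\in da\mid W_{t+1}=w)\ \frac{r_t(g)\,\mathbf 1\{\Phi(g)=h\}}{q_{t+1}(h\mid w)}.$$

Integrating $Y_t$ against this law cancels both $r_t$ and $q_{t+1}$. Thus $\mathbb E[Y_t\mid\mathcal F_{t+1}]\le1$. Since $Y_t$ is $\mathcal F_t$-measurable, $\mathbb E\prod_{t<T}Y_t\le1$.

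Because $q_0(g_0\mid W_0)=1$, we have

$$\prod_{t<T}Y_t=\Gamma\cdot q_T(g_T\mid W_T)\prod_{t<T}v_t.$$

By Markov's inequality, the left side is at most $1/\delta$ with probability at least $1-\delta$. Since $q_T(\cdot\mid w)$ has at most $K$ atoms, $q_T(g_T\mid W_T)\ge\delta/K$ with probability at least $1-\delta$. Also $\prod_tv_t\ge\frac12p^{\sum_tm_t}$. Together with (5), these bounds give, with probability at least $1-3\delta$,

$$\log\Gamma\le\log\frac{2K}{\delta^2}+CL\log(2L)\log\frac1\delta\,\log(2N'T).$$

Write $\Lambda=\log(L/\delta)$. By (1), $\log N\le C(\Lambda+\log T)$. So the right side is at most $CL\Lambda^2(\Lambda+\log T)$, where $C$ does not depend on $C_0$. For $C_0$ large enough, this is less than $T\log(4/3)$, contradicting (3). The probability that no $R_t$ occurs is therefore at most $6\delta$. ∎

### A.3 Proof of Theorem 1

Add the zero function to $\mathcal C$. This raises the Littlestone dimension by at most one, which affects only the constants. Take $\delta=\varepsilon/16$ and $k=T\kappa$. By (1), $k\le C\gamma^{-1}L\log^4(2L/\varepsilon)$. By stationarity and Jensen's inequality, $\beta_{\mathcal C}$ is nonincreasing, so it suffices to treat this $k$.

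Let $a(h)=h(W_T)-\mu h$. We claim that every $f\in\mathcal C$ chosen as a function of $X_0$ satisfies

$$|\mathbb E\,a(f)|\le8\delta. \tag{6}$$

Since $0\in\mathcal C$, the supremum of $|P^kf(X_0)-\mu f|$ is at most the maximum of $P^kf(X_0)-\mu f$ minus its minimum. Applying (6) to a maximizer and a minimizer then gives $\beta_{\mathcal C}(k)\le16\delta=\varepsilon$.

To prove (6), run Algorithm 1. Let $E_t$ be the event that $t$ is the *last* index below $T$ for which $R_t$ occurs. These events are disjoint, and their union has probability at least $1-6\delta$.

Both $E_t$ and $W_T$ are $\mathcal F_t$-measurable. The functional $a$ is linear, and $|a(h)|\le2\|h\|_\infty$. By (4),

$$|\mathbb E\,\mathbf 1_{E_t}(a(f)-a(g_t))|\le2T\eta\,\mathbb P(E_t).$$

Both $E_t$ and $g_t$ are also determined by $W_0,\dots,W_{T-1}$. Hence

$$|\mathbb E\,\mathbf 1_{E_t}a(g_t)|\le\mathbb E\,\mathbf 1_{R_t}\big|Qg_t(W_{T-1})-\mu g_t\big|.$$

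The law of $(g_t,W_t)$ restricted to $R_t$ is at most $B\,\bar q_t\otimes\mu$. Running the chain from time $t$ to time $T-1$ preserves this bound, because $\mu$ is invariant. So the last expectation is at most

$$B\sum_g\bar q_t(g)\,\|Qg-\mu g\|_{L^1(\mu)}\le B\lambda.$$

Summing over $t$ and using $|a(f)|\le1$ gives $|\mathbb E\,a(f)|\le6\delta+2T\eta+TB\lambda\le8\delta$. ∎

### A.4 Proof of Theorem 2

For every large prime $q\equiv1\pmod{68}$, Lubotzky et al. (1988) construct a connected nonbipartite $18$-regular graph on $q(q^2-1)/2$ vertices. Its girth is at least $2\log_{17}q$, and its nontrivial eigenvalues have modulus at most $2\sqrt{17}<9$. By the prime number theorem for progressions, we may choose $2^{L/4}\le q\le2^{L/3}$.

Let $r=\lfloor\text{girth}/10\rfloor\ge cL$, and let $\mathcal C$ consist of the balls of radius $r$. Then $\operatorname{Ldim}(\mathcal C)\le\log_2|\mathcal C|\le L$. Balls of radius $r+1$ are trees, so each member of $\mathcal C$ contains at most a quarter of the vertices.

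Suppose three vertices are shattered. They lie in one ball, with center $z_0$. Every ball meeting them lies within distance $3r$ of $z_0$, where the graph is a tree. Name the vertices $x_1,x_2,x_3$ so that $x_1$ is closest to their median in this tree. From any center $z$, the path to $x_2$ or the path to $x_3$ passes through the median. So $x_1$ is no farther from $z$ than the farther of $x_2,x_3$. Every ball containing $x_2,x_3$ thus contains $x_1$, a contradiction. The VC dimension is at most two.

Let the chain move to a uniform neighbor with probability $2\gamma$, and otherwise stay put. Its nontrivial eigenvalues lie in $[1-3\gamma,1-\gamma]$, so it has gap $\gamma$. In at most $r/(8\gamma)$ steps, it makes at most $r/4$ moves in expectation. From any start, it therefore stays in the ball around $X_0$ with probability at least $3/4$. That ball gives both inequalities. ∎

## Appendix B. Proofs for Section 4

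### B.1 Proof of Theorem 3

We may assume $n\ge L/\gamma$, since otherwise the bound is trivial. We use two published results.

- By Haussler (1995), $\mathcal C$ has a $2^{-j}$-net in $L^1(\mu)$, contained in $\mathcal C$, of size at most $e^{Cdj}$ for each $j\ge1$.
- By the Bernstein inequality of Paulin (2015), if $n\ge1/\gamma$ and $|\varphi|\le1$, then for $z>0$,

$$\mathbb P(|\mu_n\varphi-\mu\varphi|\ge z)\le2\exp\Big(-\frac{c\gamma nz^2}{\mu\varphi^2+z}\Big). \tag{7}$$

Paulin's inequality is stated for the pseudo spectral gap, which here is at least $1-(1-\gamma)^2\ge\gamma$.

Put $\tau=\theta/(8n)$ and $j_*=\lceil\log_2(1/\tau)\rceil$. Let $\pi_jf$ be a nearest point to $f$ in the $j$-th net, and let $\pi_0f=0$.

**The finest net.** At level $j$ there are at most $e^{Cdj}$ differences $\varphi=\pi_jf-\pi_{j-1}f$. Each satisfies $\mu\varphi^2\le3\cdot2^{-j}$. Apply (7) and a union bound, allowing failure probability $\theta2^{-j-1}$ at level $j$. With probability at least $1-\theta/2$, every difference at every level satisfies

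$$|\mu_n\varphi-\mu\varphi|\le C\sqrt{\frac{2^{-j}(dj+\log(1/\theta))}{\gamma n}}+C\,\frac{dj+\log(1/\theta)}{\gamma n}.$$

Summing over $j\le j_*$ gives

$$\sup_f|(\mu_n-\mu)\pi_{j_*}f|\le C\sqrt{\frac{d+\log(1/\theta)}{\gamma n}}+\frac{Cd\log^2(n/\theta)}{\gamma n}. \tag{8}$$

**The residuals.** Let $\mathcal D=\{|f-\pi_{j_*}f|:f\in\mathcal C\}$. Each $D\in\mathcal D$ has $\mu D\le\tau$. Taking pairs of experts from Lemma 2 shows that $\mathcal D$ reaches at most $(m+1)^{2L}$ leaves of a tree of depth $m$. Hence $\operatorname{Ldim}(\mathcal D)\le L':=\lceil CL\log(2L)\rceil$. By Theorem 1, there is an integer

$$k\le C\gamma^{-1}L'\log^4(n/\theta)\qquad\text{with}\qquad\beta_{\mathcal D}(k)\le\tau.$$

Split $X_1,\dots,X_n$ by the residue of the index modulo $k$. For one resulting subsequence $x_1,\dots,x_m$, let $\hat D\in\mathcal D$ maximize $\sum_jD(x_j)$. Draw the ghosts of Lemma 3 for its natural filtration, with all signs equal to $1$. Thus $x_1'\sim\mu$, and $x_j'\sim P^k(x_{j-1},\cdot)$ for $j\ge2$.

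The function $\hat D$ depends only on the real trajectory. Conditioning on that trajectory gives

$$\mathbb P(\hat D(x_j')=1)\le\tau+\beta_{\mathcal D}(k)\le2\tau.$$

There are $n$ ghosts in all. With probability at least $1-\theta/4$, every maximizer therefore vanishes on all ghosts of its subsequence.

Apply the second part of Lemma 3 with $u=\lceil L'\log_2(2n+1)+\log_2(4n/\theta)\rceil$. Take a union bound over the at most $n$ nonempty subsequences. With probability at least $1-\theta/2$, each subsequence satisfies $\max_D\sum_jD(x_j)<u$. On this event,

$$\sup_f|(\mu_n-\mu)(f-\pi_{j_*}f)|\le\frac{ku}{n}+\tau\le\frac{CL^2\log^7(n/\theta)}{\gamma n}.$$

Adding this to (8) proves the theorem. ∎
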